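# Replicating Dueling Bandits Across Annotator Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

A replicable dueling bandit algorithm repeats its comparisons when it is rerun on the same preferences. A replication study, however, recruits its own annotators. We ask that two executions select the same pairs with probability $1-\rho$ even when their preference margins agree only within a factor $\kappa$. We determine the optimal regret overhead, up to constants in the exponent and factors polynomial in $K$, $\log T$ and $1/\rho$. Let $\lambda=(\log\kappa)/\rho$. Under strong stochastic transitivity and the stochastic triangle inequality, the optimal worst-case regret over long horizons is $K^{\Theta(\lambda)}\sqrt T$. If either assumption is dropped, it becomes $e^{\Theta(\lambda\sqrt K)}\sqrt T$, the same as with only a Condorcet winner. Gap-dependent guarantees cost more. Even under both assumptions, the overhead is $\exp\Theta(\sqrt{\lambda\log K\log T})$ over a wide range of horizons, and it saturates at $e^{\Theta(\lambda K)}$.

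## 1 Introduction

Pairwise judgments are used to evaluate search engines and to train language models, partly because they depend less on an annotator's personal scale than ratings do. Dueling bandits (Yue et al., 2012) model their adaptive collection. In each of $T$ rounds, a learner compares two of $K$ arms and pays regret for showing inferior ones.

The dependence on annotators does not disappear. Suppose one pool answers a fraction $f_{i,j}$ of the comparisons between $i$ and $j$ at random. Its margin $\epsilon_{i,j}=P_{i,j}-\frac12$ is then multiplied by $1-f_{i,j}$. Similarly, changing the temperature of a Bradley–Terry–Luce model by a factor $\kappa$ changes every margin by at most that factor. Such pools agree on the direction of every preference, and hence on the best arm. They differ only in how decisive they are. This suggests a question: *can a second laboratory, using its own annotators, reproduce the comparisons made by the first?*

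Impagliazzo et al. (2022) call an algorithm replicable if two runs with a shared seed and independent data usually give the same output. Esfandiari et al. (2023), Komiyama et al. (2024) and Deb and Banerjee (2026) study this requirement for reward bandits. Deb et al. (2026) introduce it for dueling bandits. They obtain regret $\widetilde{\mathcal O}(\gamma^8K^4H_{\mathrm p}/\rho^2)$ under $\gamma$-relaxed transitivity and the triangle inequality, and $\widetilde{\mathcal O}(K^2H_{\mathrm p}/\rho^2)$ when $\gamma=1$, where $H_{\mathrm p}$ is the sum of inverse gaps. All these results use one instance for both runs. Bun et al. (2023, Lemma C.3) consider two nearby distributions, but their generic agreement bound decays exponentially in the sample size. Kumabe and Yoshida (2023) study the stability of offline graph algorithms under a shared seed. To our knowledge, the regret cost of replicating across pools has not been studied.

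**Table 1.** Factor multiplying $\sqrt T$ or $H_{\mathrm p}$ in the expected regret. SST is strong transitivity and STI is the triangle inequality. Our rows are matching upper and lower bounds, with factors polynomial in $K$, $\log T$ and $1/\rho$ omitted. Every exponent is capped at $\Theta(\log T)$.

| Work | Setting | Factor on $\sqrt T$ | Factor on $H_{\mathrm p}$ |
|---|---|---|---|
| Saha and Gaillard (2022) | Condorcet winner, not replicable | $\mathcal O(\sqrt K)$ | $\mathcal O(\log T)$ |
| Deb et al. (2026) | SST and STI, $\kappa=1$ | – | $\widetilde{\mathcal O}(K^2/\rho^2)$ |
| **This work** | SST and STI | $K^{\Theta(\lambda)}$ | $\exp\Theta\big(\max_{m\in[K]}\min\{\lambda m\log\frac{eK}m,\frac{\log T}m\}\big)$ |
| **This work** | SST only, STI only, or Condorcet winner | $e^{\Theta(\lambda\sqrt K)}$ | $\exp\Theta\big(\min\{\lambda K,(\lambda^2K\log T)^{1/3}\}\big)$ |

**Contributions.** Our main result, Theorem 4.2, characterizes the cost of replication across pools.

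1. **A separation between preference classes.** For fixed $\kappa>1$ and $\rho\le1/20$, regret $\mathrm{poly}(K,\log T)\sqrt T$ is achievable under transitivity and the triangle inequality together. Under either one alone, regret is at least $T^{2/3}/\mathrm{poly}(K)$ until $T$ is exponential in $\sqrt K$. No such separation exists when $\kappa=1$. Suk and Agarwal (2023) found that both assumptions are also needed in a different problem, tracking significant preference shifts.
2. **Polylogarithmic overhead is impossible.** For the same $\kappa$ and $\rho$, no algorithm has regret $\mathrm{poly}(K,\log T)H_{\mathrm p}$, even under both assumptions.
3. **Matching algorithms.** One phased algorithm with two elimination rules attains all the rates, including the dependence on $\gamma$. For $\kappa=1$, it also answers an open question of Deb et al. (2026) (Remark 3.1).

**Challenges and techniques.** Existing algorithms round their estimates on a grid much coarser than the sampling error. More samples do not reduce the difference between two pools, so we round logarithms of margins instead. The width of the rounding window then enters the regret exponentially. Each logarithmic loss in the width becomes a polynomial loss in regret, so the elimination rules must be optimal up to constants.

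Choosing an arbitrary subset of arms needs a window of width $\lambda\sqrt K$. Under both preference assumptions it suffices to choose a single cut in the ranking, which needs width $\lambda\log K$. A gap-dependent guarantee forces such a choice at every time scale, before finer margins are visible. Our lower bound shows that the disagreement probabilities of these choices add up.

**Open Problem:** The constants in the exponents and the optimal polynomial factors remain unknown (Section 5).

## 2 Preliminaries

There are $K\ge2$ arms and a known horizon $T\ge K$. An instance is a skew-symmetric matrix of margins $\epsilon_{i,j}\in[-\frac12,\frac12]$. In round $t$, the learner selects $(i_t,j_t)$, possibly with $i_t=j_t$. Arm $i_t$ wins with probability $\frac12+\epsilon_{i_t,j_t}$, using fresh randomness. Logarithms are natural.

**Best arm and regret.** A Condorcet winner is an arm $\star$ with gaps $\epsilon_i:=\epsilon_{\star,i}>0$ for all $i\ne\star$. With $\epsilon_\star=0$, set
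$$R_T:=\sum_{t=1}^T\frac{\epsilon_{i_t}+\epsilon_{j_t}}2,\qquad H_{\mathrm p}:=\sum_{i\neq\star}\frac1{\epsilon_i}.$$

**Preference classes.** We use the assumptions of Deb et al. (2026), which go back to Yue and Joachims (2011).

**Assumption 2.1 (Strict order).** There is an unknown linear order $\succ$ such that $0<\epsilon_{i,j}<\frac12$ whenever $i\succ j$.

**Assumption 2.2 (Relaxed transitivity).** For $i\succ j\succ k$, $\max\{\epsilon_{i,j},\epsilon_{j,k}\}\le\gamma\epsilon_{i,k}$.

**Assumption 2.3 (Triangle inequality).** For $i\succ j\succ k$, $\epsilon_{i,k}\le\epsilon_{i,j}+\epsilon_{j,k}$.

For $\gamma\in[1,\infty]$, the class $\mathcal T_\gamma$ imposes all three assumptions, where $\gamma=\infty$ drops Assumption 2.2. The class $\mathcal S$ imposes only Assumptions 2.1 and 2.2, with $\gamma=1$. The class $\mathcal C$ contains all instances with a Condorcet winner.

**Replicability.** Two margin matrices are *$\kappa$-similar* if $\epsilon'_{i,j}=c_{i,j}\epsilon_{i,j}$ with $c_{i,j}\in[1/\kappa,\kappa]$ for all $i,j$.

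**Definition 2.1 (Replicability across pools).** An algorithm is *$(\kappa,\rho)$-replicable on $\mathcal P$* if the following holds for any two $\kappa$-similar instances in $\mathcal P$. When it is run on both, with a shared seed and independent comparison randomness, the two sequences of ordered pairs coincide with probability at least $1-\rho$.

The case $\kappa=1$ is the definition of Deb et al. (2026).

**Overheads.** Let $F_{\mathrm{wc}}(\mathcal P)$ be the infimum of all $F\ge1$ for which some $(\kappa,\rho)$-replicable algorithm has $\mathbb E[R_T]\le F\sqrt T$ throughout $\mathcal P$. Define $F_{\mathrm{gap}}(\mathcal P)$ in the same way with $\mathbb E[R_T]\le FH_{\mathrm p}$. Throughout,
$$\lambda:=\frac{\log\kappa}{\rho},\qquad\psi_{\mathrm{cut}}(z):=\log(ez),\qquad\psi_{\mathrm{set}}(z):=\sqrt z.$$

## 3 Replicable Algorithms Across Pools

**Logarithmic scores and shared sampling.** The algorithm uses thresholds $\theta_0>\theta_1>\dots>\theta_G$, with window widths $L_g:=\log(\theta_{g-1}/\theta_g)$. In phase $g$, it estimates all margins in the active set $W$. It converts estimates to scores through
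$$\sigma_g(x):=\min\Big\{1,\ \frac1{L_g}\log\frac{\max\{x,\theta_g\}}{\theta_g}\Big\}.$$
Thus $\sigma_g(x)=0$ for $x\le\theta_g$, and $\sigma_g(x)=1$ for $x\ge\theta_{g-1}$.

Random choices use *correlated sampling* (Broder, 1997; Kleinberg and Tardos, 2002). Two executions drawing from laws $p$ and $p'$ then disagree with probability at most $2\,\mathrm{TV}(p,p')$ (Lemma A.1). Both elimination rules take an integer parameter $s\ge1$.

### 3.1 Transitivity with the Triangle Inequality

**Why cuts?** Under both assumptions, an arm with a large gap is separated from the best arm by a cut across which all margins are large. It therefore suffices to choose among fewer than $K$ cuts.

The rule $\mathtt{Cut}$ works as follows. For $1\le k<|W|$, let $S_k$ maximize $\min_{i\in S,\,j\in W\setminus S}\widehat\epsilon_{i,j}$ over subsets $S\subset W$ of size $k$. Let $y_k$ be $\sigma_g$ of this maximum. Put $S_{|W|}=W$ and $y_{|W|}=1$, and define
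$$w_k:=\frac{(1+s)^{y_k}-1}{s},\qquad p_k:=\min\Big\{1,\sum_{l\le k}w_l\Big\}-\min\Big\{1,\sum_{l<k}w_l\Big\}.$$
Draw $k\sim p$ by correlated sampling and keep $S_k$.

**Lemma 3.1 (Stability of cuts).** The drawn index $k$ has $y_k>0$, and $y_l<1$ for all $l<k$. Suppose two executions have the same $W$ and $\|y-y'\|_\infty\le\alpha$. Let $N$ count the indices $k<|W|$ with $\max\{y_k,y'_k\}>0$. Then their indices differ with probability at most $2\alpha(3+N/s)\log(1+s)$.

Epasto et al. (2020) apply soft-max functions to logarithms and prove a tight logarithmic $\ell_\infty$-to-$\ell_1$ Lipschitz constant. Our rule must also stop no later than the first large score, as in the sparse vector technique (Dwork and Roth, 2014).

### 3.2 A Condorcet Winner Only

The rule $\mathtt{Set}$ scores each arm by its worst defeat, $y_i:=\sigma_g(\max_{j\in W}\widehat\epsilon_{j,i})$. For $r\ge1$, draw independent shared thresholds $V_r\sim\mathrm{Unif}[2^{-r},\frac32 2^{-r}]$. Let $r_*$ be the least $r$ for which fewer than $s4^r$ arms have $y_i>V_r$. Let $\phi_i$ be $2^{r_*+1}y_i-3$, clipped to $[0,1]$.

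Consider the law on subsets of $W$ that removes each arm $i$ independently with probability $\sin^2(\pi\phi_i/2)$. The next active set is one correlated sample from this law.

**Lemma 3.2 (Stability of sets).** The rule keeps every arm with $y_i=0$ and removes every arm with $y_i=1$. Suppose two executions have the same $W$ and $\|y-y'\|_\infty\le\alpha$. Let $Z$ be the number of arms removed by the first. Then their sets differ with probability at most $54\alpha(\sqrt s+\mathbb E[Z]/\sqrt s)$.

Sine-squared product laws come from the spherical cubes of Kindler et al. (2008). Hopkins et al. (2024) relate such tilings to replicability, and Deb and Banerjee (2026) use their estimator for joint elimination in reward bandits. The adaptive index $r_*$ lets us charge the instability of a phase to the arms it removes.

### 3.3 Regret Guarantees

**Algorithm and parameters.** Put $(\psi,\Gamma)=(\psi_{\mathrm{cut}},K\gamma^2)$ for $\mathtt{Cut}$ and $(\psi,\Gamma)=(\psi_{\mathrm{set}},1)$ for $\mathtt{Set}$. For $m\in[K]$, let
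$$s:=\lceil K/m\rceil,\qquad D:=400\,m\,\psi(K/m),\qquad\zeta:=\frac{\rho}{8D}.$$
We use one of two schedules.

- *Uniform.* Set $L:=\max\{1,\,2D\lambda,\,\mathbf 1\{m<K\}\frac{\log T}{2m}\}$, $\theta_g:=e^{-gL}$ and $G:=\lceil\frac{\log T}{2L}\rceil$.
- *Geometric.* Set $m=1$, $L:=\max\{1,2D\lambda\}$ and $\theta_g:=T^{-1/2}\exp\big((1+\sqrt2)L(2^{(G-g)/2}-1)\big)$. Here $G$ is the least integer for which $\theta_0\ge1$. Then $L_g=2^{(G-g)/2}L$, which resembles the minimax grid of batched bandits (Perchet et al., 2016).

In both cases $\theta_1<1$, $\theta_G\le T^{-1/2}$ and $G\le\lceil\log T\rceil$. Finally, let $\Lambda:=\zeta^{-2}\log(8K^2GT/\rho)$.

> **Algorithm 1** $\mathtt{PoolElim}$
>
> Set $W_1\gets[K]$. For $g=1,2,\dots$, until $T$ comparisons have been played:
> 1. If $W_g=\{i\}$, play $(i,i)$ in all remaining rounds.
> 2. In a fixed order, compare each unordered pair of distinct arms in $W_g$ exactly $n_g:=\lceil\Lambda/\theta_g^2\rceil$ times.
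> 3. From this phase's outcomes, form skew-symmetric estimates $\widehat\epsilon_{i,j}$.
> 4. Obtain $W_{g+1}$ from $\mathtt{Cut}$ or $\mathtt{Set}$, using fresh shared randomness.

Since $n_G>T$, at most $G$ phases start.

**Theorem 3.3 (Upper bounds).** Use $\mathtt{Cut}$ on $\mathcal T_\gamma$ with $\gamma<\infty$, or $\mathtt{Set}$ on $\mathcal C$. Then Algorithm 1 is $(\kappa,\rho)$-replicable, and
$$\mathbb E[R_T]\le\begin{cases}5K\Gamma^2\Lambda\,e^{4L}H_{\mathrm p}+1&\text{with the uniform schedule,}\\ 2GK^2\Gamma\Lambda\,e^{(1+\sqrt2)L}\sqrt T+1&\text{with the geometric schedule.}\end{cases}$$

*Proof sketch.* Appendix A gives the complete proof.

**Step 1: Regret.** With accurate estimates, the best arm survives, and every arm in $W_g$ has gap at most $2\Gamma\theta_{g-2}$.

**Step 2: One phase.** The scores of the two executions differ by at most $(\log\kappa+2\zeta)/L_g$, so Lemmas 3.1 and 3.2 apply.

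**Step 3: All phases.** A margin that enters the current window lies above the window two phases later. This limits the phases in which disagreement can occur. The total disagreement probability with accurate estimates is at most $D(\log\kappa+2\zeta)/L\le3\rho/4$. ∎

**Remark 3.1 (A single pool).** For $\kappa=1$, use $\mathtt{Set}$ with the uniform schedule and $m=\min\{K,\lceil\log T\rceil\}$. Then $L=1$ and $\Lambda=\widetilde{\mathcal O}(K/\rho^2)$, so the regret is $\widetilde{\mathcal O}(K^2H_{\mathrm p}/\rho^2)$ on all of $\mathcal C$. Deb et al. (2026) ask whether this overhead is achievable for $\gamma>1$. Our positive answer is statistical only, since a direct implementation of $\mathtt{Set}$ takes time exponential in $K$.

## 4 Lower Bounds and the Optimal Overhead

**Theorem 4.1 (Lower bounds).** There is a universal $c>0$ with the following property. Let $\rho\le1/20$, $m\in[K-1]$ and $0\le L\le c\lambda m\psi(K/m)$, in one of these cases:

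- (a) $\mathcal P=\mathcal S$ and $\psi=\psi_{\mathrm{set}}$;
- (b) $\mathcal P=\mathcal T_\gamma$, $\psi=\psi_{\mathrm{set}}$ and $L\le\log\gamma$;
- (c) $\mathcal P=\mathcal T_1$ and $\psi=\psi_{\mathrm{cut}}$.

If $L\le(\log T)/(4m)$, then
$$F_{\mathrm{gap}}(\mathcal P)\ge\frac{\rho^3e^{L/3}}{4000K^4}.$$
If $m=1$ and $L\le(\log T)/2$, the same bound holds for $F_{\mathrm{wc}}(\mathcal P)$.

*Proof sketch.* Appendix B gives the complete proof.

**Step 1: Play counts reveal margins.** We place $m$ blocks of arms at well-separated margin scales. A low-regret algorithm must keep playing arms that are nearly tied with the best, and must rarely play arms whose gap is $e^L$ times larger.

**Step 2: Revealing margins is unstable.** The trajectory therefore identifies many suboptimal arms in cases (a) and (b), and one cut in case (c). A random walk argument shows that this information usually changes when the log-margins move by $\mathcal O(L/\psi(K/m))$.

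**Step 3: Disagreements add.** We split that move into at most $m/(10\rho)$ steps between $\kappa$-similar instances. At each scale, some step adds at least $2.5\rho/m$ to the disagreement probability. The total exceeds what replicability allows. ∎

To combine the bounds, define
$$\Phi_M(\psi):=\max_{m\in[M]}\min\Big\{\lambda m\,\psi(K/m),\ \frac{\log T}m\Big\}.$$
Write $x\asymp\Phi$ if $\Phi/C-C\ell\le x\le C\Phi+C\ell$, where $C$ is a universal constant and $\ell:=\log((K\log T)/\rho)$.

**Theorem 4.2 (Optimal overhead).** Let $T\ge K\ge2$, $\kappa\ge1$, $\rho\le1/20$ and $\gamma\in[1,\infty]$. For both $(F,M)=(F_{\mathrm{wc}},1)$ and $(F,M)=(F_{\mathrm{gap}},K)$,
$$\log F(\mathcal C)\asymp\Phi_M(\psi_{\mathrm{set}}),\qquad\log F(\mathcal S)\asymp\Phi_M(\psi_{\mathrm{set}}),$$
$$\log F(\mathcal T_\gamma)\asymp\min\{\Phi_M(\psi_{\mathrm{cut}})+\log\gamma,\ \Phi_M(\psi_{\mathrm{set}})\}.$$

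*Proof.* **Step 1: Upper bounds.** Always playing one fixed pair gives $\log F\le\log T$. Theorem 3.3 gives $\log F=\mathcal O(L+\log\Gamma+\ell)$. For $M=1$, take the better of the fixed pair and the geometric schedule.

For $M=K$, let $m\in[K]$ be the largest integer with $\lambda m\psi(K/m)\le(\log T)/m$. If there is none, then $\Phi_K(\psi)=\log T$ and the fixed pair suffices. Otherwise $\lambda m\psi(K/m)\le\Phi_K(\psi)$. If $m<K$, maximality also gives $\frac{\log T}{2m}\le\frac{\log T}{m+1}\le\Phi_K(\psi)$. The uniform schedule therefore has $L\le1+800\Phi_K(\psi)$. On $\mathcal T_\gamma$, use the better of the two rules.

**Step 2: Lower bounds.** Apply Theorem 4.1 at the maximizing $m$. If this is $K$, use $K-1$, which loses a factor of at most two. Case (a) covers $\mathcal S\subseteq\mathcal C$. Since $\mathcal T_1\subseteq\mathcal T_\gamma$, cases (b) and (c) give an exponent of order
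$$\max\big\{\Phi_M(\psi_{\mathrm{cut}}),\ \min\{\log\gamma,\Phi_M(\psi_{\mathrm{set}})\}\big\}.$$
This is at least half of the claimed expression. ∎

**Remark 4.1 (Both assumptions are needed).** Take $m=1$ in cases (a) and (b). On $\mathcal S$ and on $\mathcal T_\infty$, every $(\kappa,\rho)$-replicable algorithm has worst-case regret at least
$$\frac{\rho^3}{4000K^4}\min\big\{T^{2/3},\ e^{c\lambda\sqrt K/3}\sqrt T\big\},$$
whenever this quantity exceeds $\sqrt T$. On $\mathcal T_\gamma$, the rule $\mathtt{Cut}$ attains $\widetilde{\mathcal O}(\gamma^2K^{\mathcal O(1+\lambda)}\sqrt T/\rho^2)$.

**Remark 4.2 (Growth with the horizon).** Suppose $\lambda\log K\le\log T\le\lambda K$. Balancing the two terms at $m\approx\sqrt{\log T/(\lambda\log K)}$ gives
$$\log F_{\mathrm{gap}}(\mathcal T_1)\asymp\sqrt{\lambda\log K\log T}.$$
For fixed $\kappa>1$ and $\rho$, the choice $K=\lceil(\log T)/\lambda\rceil$ shows that this overhead exceeds every polynomial in $K$ and $\log T$. Once $\log T\ge\lambda K^2$, every class above has $\log F_{\mathrm{gap}}\asymp\lambda K$.

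## 5 Conclusion

The comparisons made by a dueling bandit algorithm can be reproduced with a different annotator pool, at a cost exponential in $(\log\kappa)/\rho$ over long horizons. Transitivity and the triangle inequality together keep the worst-case cost polynomial in $K$, and neither suffices alone.

Our bounds match only up to constants in the exponent. Those constants are large, and we report no experiments. The hard instances are not Bradley–Terry–Luce models, so a single unknown temperature may be cheaper to tolerate. An efficient version of $\mathtt{Set}$ and an extension to linear dueling bandits are also open.

---

# Supplementary Materials

## A Proofs for the Algorithms

### A.1 Stability of the elimination rules

**Lemma A.1 (Correlated sampling).** Attach independent shared $\mathrm{Exp}(1)$ variables $e_x$ to a finite set. Given a law $p$, output $\arg\min_xe_x/p(x)$. The output has law $p$, and the outputs for $p$ and $p'$ differ with probability at most $2\,\mathrm{TV}(p,p')$.

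*Proof.* This is standard. The first claim is the law of the minimizer of independent exponentials. If $p(x),p'(x)>0$, both outputs equal $x$ with probability
$$\Big(\sum_z\max\Big\{\frac{p(z)}{p(x)},\frac{p'(z)}{p'(x)}\Big\}\Big)^{-1}\ge\frac{\min\{p(x),p'(x)\}}{1+\mathrm{TV}}.$$
Summing over $x$ gives at least $(1-\mathrm{TV})/(1+\mathrm{TV})\ge1-2\,\mathrm{TV}$. ∎

*Proof of Lemma 3.1.* The first claim holds because $y_k=0$ gives $w_k=0$, and $y_l=1$ gives $w_l=1$.

Let $\tau$ be the first index at which a partial sum of $w$ or $w'$ reaches $1$. By symmetry, assume that the sum of $w$ does. Then $p$ is supported on $[\tau]$, and $(p_k,p_k')=(w_k,w_k')$ for $k<\tau$. Moreover,
$$p_\tau=1-\sum_{k<\tau}w_k\le w_\tau,\qquad p'_\tau=\min\Big\{w'_\tau,\ 1-\sum_{k<\tau}w'_k\Big\}.$$
Hence $(p_\tau-p'_\tau)_+\le|w_\tau-w'_\tau|+\sum_{k<\tau}(w'_k-w_k)_+$, and
$$\mathrm{TV}(p,p')=\sum_{k\le\tau}(p_k-p'_k)_+\le\sum_{k\le\tau}|w_k-w'_k|.$$
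At most $N$ terms on the right are nonzero. By the mean value theorem, each is at most $\alpha(\max\{w_k,w'_k\}+1/s)\log(1+s)$. The choice of $\tau$ gives $\sum_{k\le\tau}\max\{w_k,w'_k\}\le3$. Lemma A.1 finishes the proof. ∎

*Proof of Lemma 3.2.* The first claim follows from the definition of $\phi_i$. Two further facts follow from the choice of $r_*$.

- If $\phi_i>0$, then $y_i>V_{r_*}$. So fewer than $s4^{r_*}$ arms have $\phi_i>0$.
- If $r_*\ge2$, at least $s4^{r_*-1}$ arms have $y_i>V_{r_*-1}\ge2^{1-r_*}$, and all of them are removed. So $4^{r_*}\le4(1+Z/s)$ always holds.

Test $r$ compares $V_r$ with the $(s4^r)$-th largest score, taken to be $0$ if there are fewer arms. This order statistic differs by at most $\alpha$ between executions. Given that both reach test $r$, its results therefore differ with probability at most $2^{r+1}\alpha\le4^r\alpha$.

Suppose both stop at $r$. Their product laws have Hellinger affinity $A=\prod_i\cos(\pi(\phi_i-\phi'_i)/2)$, so
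$$\mathrm{TV}\le\sqrt{1-A^2}\le\frac\pi2\|\phi-\phi'\|_2\le\frac\pi2\sqrt{2s4^r}\;2^{r+1}\alpha\le\frac92\,4^r\sqrt s\,\alpha.$$
By Lemma A.1, the total disagreement probability is at most
$$10\sqrt s\,\alpha\sum_{r\ge1}4^r\Pr(r_*\ge r)\le\frac{40}3\sqrt s\,\alpha\,\mathbb E[4^{r_*}]\le54\alpha\Big(\sqrt s+\frac{\mathbb E[Z]}{\sqrt s}\Big).\qquad∎$$

### A.2 Regret in Theorem 3.3

Call a completed phase $g$ *accurate* if all its estimates have error at most $\zeta\theta_g$. Each phase uses fresh samples. By Hoeffding's inequality and a union bound, some phase is inaccurate with probability at most $K^2Ge^{-2\Lambda\zeta^2}\le\rho/(8T)$. This event contributes at most $1$ to the expected regret. Assume from now on that all completed phases are accurate.

We show by induction that $W_{g+1}$ contains the best arm, and that all its arms have gap at most $2\Gamma\theta_{g-1}$.

For $\mathtt{Set}$, the best arm has score $0$ and survives. Any survivor $i$ has $y_i<1$. Thus $\widehat\epsilon_{\star,i}<\theta_{g-1}$ and $\epsilon_i\le2\theta_{g-1}$.

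For $\mathtt{Cut}$, number the arms of $W_g$ from best to worst, and let $k$ be the drawn index. Since $y_k>0$, every true margin from $S_k$ to $W_g\setminus S_k$ is positive. Hence $S_k$ consists of the best $k$ arms. For $l<k$ we have $y_l<1$, so some $i\le l<j$ satisfy $\epsilon_{i,j}\le2\theta_{g-1}$. Relaxed transitivity gives
$$\epsilon_{l,l+1}\le\gamma\epsilon_{l,j}\le\gamma^2\epsilon_{i,j}.$$
Summing with the triangle inequality bounds every survivor's gap by $2K\gamma^2\theta_{g-1}$.

Extend the formula for $\theta_g$ to $g=-1$, so that $\theta_{-1}\ge1$. Then, for every $g\ge1$, all arms in $W_g$ have gap at most $2\Gamma\theta_{g-2}$. Also $n_g\le2\Lambda/\theta_g^2$.

**Geometric schedule.** Phase $g$ has at most $K^2\Lambda/\theta_g^2$ rounds, so its regret is at most $2K^2\Gamma\Lambda\theta_{g-2}/\theta_g^2$. By definition, $\theta_{g-2}/\theta_g^2=e^{(1+\sqrt2)L}\sqrt T$. Summing over $G$ phases gives the bound.

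**Uniform schedule.** A suboptimal arm $i$ is active only in phases with $\theta_g\ge\epsilon_ie^{-2L}/(2\Gamma)$. It appears at most $2K\Lambda/\theta_g^2$ times in each. Summing this geometric series gives at most $10K\Gamma^2\Lambda e^{4L}/\epsilon_i^2$ appearances. Each contributes $\epsilon_i/2$ to the regret. ∎

### A.3 Replicability in Theorem 3.3

Run the algorithm on two $\kappa$-similar instances. Call phase $g$ *tracked* if the executions have the same sets $W_1,\dots,W_g$, and phases $1,\dots,g$ are completed and accurate in both. This event and the phase's scores are determined before its shared randomness is revealed. The active sets determine the trajectory. So, outside an event of probability $\rho/4$, the trajectories can differ only if some tracked phase produces different sets.

**Scores are close.** Each argument of $\sigma_g$ is built from estimated margins by maxima and minima. It is therefore within $\zeta\theta_g$ of its true value. The positive part of that true value changes by a factor of at most $\kappa$ between the instances. Since $x\mapsto\log\max\{x,\theta_g\}$ is $1/\theta_g$-Lipschitz, a tracked phase has
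$$\|y-y'\|_\infty\le\alpha_g:=\frac{\log\kappa+2\zeta}{L_g}.$$
For $\mathtt{Cut}$, equal indices give equal sets, because similar instances have the same order.

Put $\alpha:=(\log\kappa+2\zeta)/L$. Our parameters give $D\alpha\le\rho/2+\rho/4$. It remains to bound the sum of the disagreement probabilities over tracked phases by $D\alpha$.

**Geometric schedule.** Here $s=K$, so Lemmas 3.1 and 3.2 bound each term by $108\psi(K)\alpha_g$. Since $\sum_g\alpha_g\le(2+\sqrt2)\alpha$, the total is at most $D\alpha$.

**Uniform schedule.** Call a tracked phase *live* if either execution has a positive score, ignoring the default score $y_{|W|}$ of $\mathtt{Cut}$. In every other tracked phase, both executions keep all arms.

Suppose an estimate exceeds $\theta_g$ in phase $g$, and phase $g+2$ is tracked with both arms still active. In the same execution, the new estimate is at least $(1-2\zeta)\theta_g\ge\theta_{g+1}$, which has score $1$.

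For $\mathtt{Set}$, it follows that each value of the active set sees at most three live phases. For $\mathtt{Cut}$, a positive score at $k<|W_g|$ forces $|W_{g+3}|\le k$ if phase $g+3$ is tracked. So each $k$ contributes to the count $N_g$ of Lemma 3.1 at most three times, and $\sum_gN_g\le3K$.

With either rule there are at most $3K$ live phases. If $m<K$, there are at most $G\le m$. Hence there are always at most $3m$. The first execution removes at most $K$ arms in total. Summing the conditional bounds and taking expectations gives
$$\mathtt{Set}:\quad54\alpha\Big(3m\sqrt s+\frac K{\sqrt s}\Big)\le D\alpha,\qquad\mathtt{Cut}:\quad2\alpha\Big(9m+\frac{3K}s\Big)\log(1+s)\le D\alpha,$$
where we used $K/m\le s\le2K/m$. ∎

## B Proof of Theorem 4.1

### B.1 Setup

Put $\beta:=\rho/(10K)$. Suppose, for a contradiction, that some $(\kappa,\rho)$-replicable algorithm attains an overhead $F$ with
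$$1\le F<\frac{\beta^3e^{L/3}}{4K}.\tag{1}$$
In particular, $L\ge2$. We may assume that the algorithm first relabels the arms by a uniform permutation from its seed. This preserves both guarantees.

Set $t_g:=\lceil e^{2L}\rceil^g$ for $0\le g<m$, $t_m:=T$, and $\delta_g:=\beta/\sqrt{t_g}$. The hypothesis on $T$ gives $t_g\ge e^{2L}t_{g-1}$, so $\delta_ge^L\le\delta_{g-1}$. For every $g\in[m]$,
$$\mathbb E[R_T]\le FK/\delta_g\quad\text{on every instance of }\mathcal P\text{ whose positive gaps are at least }\delta_g.\tag{2}$$
For $F_{\mathrm{gap}}$, this follows from $H_{\mathrm p}\le K/\delta_g$. For $F_{\mathrm{wc}}$, it follows from $m=1$ and $\sqrt T\le K/\delta_1$.

All margins below have absolute value at most $1/4$. Two outcome laws whose margins differ by $\Delta$ then have KL divergence at most $6\Delta^2$. Suppose two environments differ by at most $\Delta_t$ in round $t$. For each fixed seed, the chain rule and Pinsker's inequality bound the distance between their transcripts by
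$$\mathrm{TV}\le\Big(3\sum_t\Delta_t^2\Big)^{1/2}.\tag{3}$$

### B.2 Instances at one scale

Let $k:=\lfloor(K-1)/m\rfloor\ge K/(4m)$. A *gadget* assigns to each $u\in[0,L]^d$ a skew-symmetric matrix $v(u)$ on the arms $\{0,1,\dots,k\}$. There is one for each case of the theorem.

- (a) Take $d=k$, $u_0:=0$ and $v_{i,j}:=u_j-u_i$.
- (b) Take $d=k$, $v_{0,j}:=u_j$, and $v_{i,j}:=0$ for $i,j\ge1$.
- (c) Split the arms into groups $0,\dots,d$, with arm $0$ in group $0$. Set $v_{i,j}:=0$ within a group. For $i$ in group $l$ and $j$ in group $l'>l$, set $v_{i,j}:=\max\{u_{l+1},\dots,u_{l'}\}$.

An order $\succ$ is *admissible* for $u$ if $v_{i,j}\ge0$ whenever $i\succ j$, and the numbers $e^{v_{i,j}}$ for $i\succ j$ satisfy the inequalities that $\mathcal P$ imposes on triples.

**Lemma B.1 (Admissible orders).** Each gadget has the following properties for its class. Gadget (c) has them for all three classes.

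1. Every arm $i$ with $v_{0,i}=0$, including arm $0$, is first in some admissible order.
2. Suppose $u\in(\eta\mathbb Z)^d$ and $u'-u\in\{0,\eta\}^d$. Then $\|v(u)-v(u')\|_\infty\le\eta$, and some order with $0$ first is admissible for both.

*Proof.* In (a), every order by nondecreasing $u_i$ satisfies strong transitivity.

In (b), list $0$ first and the other arms by nonincreasing $u_i$. One arm with $u_i=0$ may also be moved ahead of $0$. All the numbers $e^{v_{i,j}}$ with $i\succ j$ lie in $[1,\gamma]$, which gives relaxed transitivity. The outer number of a triple exceeds $1$ only for $0\succ i\succ j$. There, $e^{u_j}\le e^{u_i}$ gives the triangle inequality.

In (c), list the groups in increasing order. Then $v_{i,h}=\max\{v_{i,j},v_{j,h}\}$ for $i\succ j\succ h$, which gives both inequalities with $\gamma=1$. An arm with $v_{0,i}=0$ has the same row as arm $0$, so the two can be swapped.

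For the second property, the bound on $v$ is immediate. In (a) and (b), $u_i<u_j$ implies $u'_i\le u'_j$, so one order sorts both vectors. In (c), the order does not depend on $u$. ∎

### B.3 Nesting the scales

Choose disjoint blocks $B_1,\dots,B_m$ of $k$ arms each. Let $A_g:=[K]\setminus(B_1\cup\dots\cup B_g)$, which is nonempty. A *$g$-frame* is a margin matrix $E$ with three properties:

- Its entries have absolute value at most $\beta$, and it vanishes on $A_g\times A_g$.
- The arms of $A_g$ have identical rows, and they beat all other arms by at least $\delta_g$.
- Filling $A_g\times A_g$ with any instance of $\mathcal P$ on $A_g$ whose margins are at most $\delta_g$ gives an instance of $\mathcal P$.

The zero matrix is a $0$-frame. To *complete* a matrix that vanishes on $A_g\times A_g$, fill that block with margin $\delta_g$ along a fixed order.

Let $E$ be a $(g-1)$-frame, and let $\succ$ be admissible for $u$. Identify $B_g$ with the gadget arms $1,\dots,k$, and treat each arm of $A_g$ as a copy of arm $0$. Define $E[u,\succ]$ by inserting the margins $\delta_ge^{v_{i,j}}$ for $i\succ j$, leaving zeros between copies of $0$.

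Fill $A_g\times A_g$ in this matrix with an instance of $\mathcal P$ whose margins are at most $\delta_g$. We check that the result lies in $\mathcal P$, starting with triples inside $A_{g-1}$.

- A triple inside $A_g$ is valid by assumption.
- A triple with at most one arm in $A_g$ is a gadget triple.
- In any other triple, the two copies of $0$ are adjacent. They have equal margins, of size at least $\delta_g$, with the third arm. Their mutual margin is at most $\delta_g$, so both inequalities hold.

All these margins are at most $\delta_ge^L\le\delta_{g-1}$. The third property of $E$ therefore shows that the whole matrix lies in $\mathcal P$. In particular, $E[u,\succ]$ is a $g$-frame when $0$ is first.

We also use an environment $I(E,u)$ that does not depend on an order. It lasts $t_g$ rounds and uses $E$ for the first $t_{g-1}$ of them. Afterwards it adds the margins $\delta_g\,\mathrm{sign}(v_{i,j})(e^{|v_{i,j}|}-1)$ on $A_{g-1}\times A_{g-1}$.

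For any admissible order, $I(E,u)$ differs from $E[u,\succ]$, and from its completion, by at most $\delta_{g-1}$ in the early rounds and at most $\delta_g$ afterwards. By (3), over $t_g$ rounds and for every seed,
$$I(E,u)\text{ is within total variation }3\beta\text{ of }E[u,\succ]\text{ and of its completion.}\tag{4}$$

### B.4 What the trajectory reveals

Call an arm of $B_g$ *rare* if it appears in at most $N:=t_ge^{-2L/3}$ of the first $t_g$ rounds. Note that $N\le t_g/2$.

**Lemma B.2 (Play counts).** In $I(E,u)$, with probability at least $0.97$, every $i\in B_g$ with $v_{0,i}=L$ is rare and no $i\in B_g$ with $v_{0,i}=0$ is rare.

*Proof.* Suppose $v_{0,i}=L$. Take an admissible order with $0$ first. In the completion of $E[u,\succ]$, arm $i$ has gap $\delta_ge^L$. By (1), (2) and Markov's inequality, it fails to be rare with probability at most
$$\frac{FK/\delta_g}{N\delta_ge^L/2}=\frac{2FK}{\beta^2e^{L/3}}\le\beta.$$

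Suppose $v_{0,i}=0$. Take an admissible order with $i$ first, and let $P$ be the completion of $E[u,\succ]$. Obtain $Q$ by adding $a:=\delta_ge^{L/3}$ to the margin of $i$ against every other arm. Raising all margins of the best arm equally preserves both triple inequalities, so $Q\in\mathcal P$.

If $i$ is rare under $Q$, the regret is at least $at_g/2$. By (2), this has probability at most $2FK/(\beta^2e^{L/3})\le\beta$.

Stop the transcript just before the $(\lfloor N\rfloor+1)$-th outcome involving $i$, or at time $t_g$. The stopped transcript determines whether $i$ is rare. Its laws under $P$ and $Q$ have KL divergence at most $6Na^2=6\beta^2$. Hence $i$ is rare under $P$ with probability at most $(1+\sqrt3)\beta$.

By (4), each arm violates the claim in $I(E,u)$ with probability at most $6\beta$. Finally, $6K\beta\le0.03$. ∎

### B.5 Instability at one scale

The next lemma bounds a Dirichlet eigenvalue of a product chain. Related spectral arguments appear for tilings in Alon and Klartag (2009), and for replicable learning in Larsen et al. (2026).

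Fix $q\in(0,1)$. Let $X\in\{0,1,\dots\}^d$ have independent coordinates with $\Pr(X_i\ge j)=q^j$. Obtain $X'$ by moving each coordinate independently, to $X_i+1$ with probability $q/(1+q)$ and otherwise to $\max\{X_i-1,0\}$. By detailed balance, $(X,X')$ and $(X',X)$ have the same law.

**Lemma B.3 (Naming positive coordinates).** Let $S$ map each $x$ to a subset of $[d]$. Call $x$ *good* if $|S(x)|\ge h$ and $x_i\ge1$ for all $i\in S(x)$. With $\mu:=2\sqrt q/(1+q)$,
$$\Pr(S(X)=S(X'))\le\mu^h+2\Pr(X\text{ is not good}).$$

*Proof.* Fix $J\subseteq[d]$ with $|J|\ge h$. Let $\Omega_J$ be the set of good $x$ with $S(x)=J$, and put $f(x):=\prod_{i\in J}q^{-x_i/2}$. On $\Omega_J$, the coordinates in $J$ are positive, so $\mathbb E[f(X')\mid X=x]=\mu^{|J|}f(x)$. By symmetry and the inequality $z+1/z\ge2$,
$$\Pr(X,X'\in\Omega_J)\le\mathbb E\Big[\mathbf 1\{X,X'\in\Omega_J\}\frac{f(X')}{f(X)}\Big]\le\mu^h\Pr(X\in\Omega_J).$$
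Sum over $J$, and add the probability that $X$ or $X'$ is not good. ∎

Generate the outcomes by comparing independent uniform variables $\xi=(\xi_t)$ with the win probabilities. For an integer $n\ge1$, put $u(x)_i:=(L/n)\min\{x_i,n\}$.

**Lemma B.4 (A move that changes the trajectory).** There is a universal $c_0>0$ such that the following holds. One can choose a gadget valid for $\mathcal P$, an integer $n\ge c_0\psi(k)$, and a random pair with $\|X-X'\|_\infty\le1$, with this property. For every $(g-1)$-frame $E$, the executions in $I(E,u(X))$ and $I(E,u(X'))$, using the same seed and the same $\xi$, agree with probability at most $1/4$.

*Proof.* Take $(X,X')$ independent of the seed and $\xi$. Given the latter two, the trajectory is a function of $x$. We define $S(x)$ from the trajectory, apply Lemma B.3, and then average over the seed and $\xi$.

**Cases (a) and (b), with $k\ge400$.** Take $n=\lfloor\sqrt k/20\rfloor$, $q=2^{-1/n}$ and $h=k/4$. Let $S$ be the set of rare arms. Each coordinate of $X$ is at least $n$ with probability $1/2$. By Hoeffding's inequality and Lemma B.2, $X$ fails to be good with probability at most $e^{-k/8}+0.03$.

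Since $\log\cosh z\ge z^2/3$ on $[0,1]$,
$$\mu^{-1}=\cosh\Big(\frac{\log2}{2n}\Big)\ge e^{1/(25n^2)}.$$
Thus $\mu^h\le e^{-4}$, and the agreement probability is below $1/4$.

**Case (c), with $k$ large.** Take $q=1/400$ and $h=1$, so that $\mu\le0.1$. Let $n\ge1$ be the largest integer for which $d:=5\cdot400^n$ and $b:=100d^3$ satisfy $(d+1)b\le k$. Then $n\ge c_0\log(ek)$.

Put $b$ marked arms of $B_g$ in each group, and any remaining arms in group $0$. Let $\pi_l$ be the fraction of marked arms in group $l$ that are rare, and set
$$S:=\{l\in[d]:\pi_l-\pi_{l-1}\ge1/d\}.$$
Except with probability $(1-q^n)^d\le e^{-5}$, some $X_l\ge n$. On the event of Lemma B.2, we then have $\pi_0=0$ and $\pi_d=1$, so $S\ne\varnothing$.

Now condition on a value of $X$ with $X_l=0$. Permuting the arms of groups $l-1$ and $l$ leaves the environment unchanged. Because the algorithm relabels arms uniformly, the rareness indicators of the $2b$ marked arms are exchangeable. Pair the marked arms of the two groups. The differences within pairs are centered and uncorrelated, so $\mathbb E(\pi_l-\pi_{l-1})^2\le1/b$.

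By Chebyshev's inequality and a union bound, $S$ contains a zero coordinate with probability at most $d^3/b=0.01$. The agreement probability is therefore at most $0.1+2(e^{-5}+0.03+0.01)<1/4$.

**Remaining cases.** Here $k$ is bounded by a universal constant. Use gadget (c) with $d=n=1$, group $1$ equal to $B_g$, $X=0$ and $X'=1$. By Lemma B.2, except with probability $0.06$, no arm of $B_g$ is rare in the first execution and all are rare in the second. ∎

### B.6 Adding the scales

Set $r:=2\lfloor m/(20\rho)\rfloor$, so that $m/(20\rho)\le r\le m/(10\rho)$. Let $\eta:=2L/(nr)$. Since $n\ge c_0\psi(k)\ge c_0\psi(K/m)/3$, taking $c=c_0/120$ in the theorem ensures $\eta\le\log\kappa$.

Consider two $\kappa$-similar $g$-frames. Let $\omega_g$ be the probability that executions on them, with a shared seed and independent outcomes, disagree within $t_g$ rounds. Their completions are $\kappa$-similar instances of $\mathcal P$. Replicability and (3) therefore give
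$$\omega_g\le\rho+6\beta\le2\rho.\tag{5}$$
We construct such frames with $\omega_g\ge g/(4r)$ by induction, starting from the zero matrices.

Let $E,E'$ be the frames for $g-1$, and draw $(X,X')$ from Lemma B.4. The vectors $u(X)$ and $u(X')$ lie in $(\eta\mathbb Z)^d$. In each coordinate they differ by $0$ or $\pm r\eta/2$. Join them by a path $u^0,\dots,u^r$. Each of the first $r/2$ steps adds $\eta$ to the coordinates that increase. Each remaining step subtracts $\eta$ from those that decrease.

Run $r+1$ executions with a common seed and two independent noise sequences $\xi,\xi'$. For even $j$, execution $j$ uses $I(E,u^j)$ and $\xi$. For odd $j$, it uses $I(E',u^j)$ and $\xi'$. Let $\mathcal D_j$ be the event that executions $j-1$ and $j$ disagree within $t_g$ rounds.

During the first $t_{g-1}$ rounds, all even executions coincide, and so do all odd executions. Let $\mathcal A$ be the event that the two families agree during those rounds. Then $\Pr(\mathcal A^c)=\omega_{g-1}\le1/4$, and $\mathcal A^c\subseteq\mathcal D_j$ for every $j$.

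If executions $0$ and $r$ disagree, some $\mathcal D_j$ occurs. Lemma B.4 therefore gives
$$\sum_{j=1}^r\Pr(\mathcal D_j\cap\mathcal A)\ge\Pr(\mathcal A)-\frac14\ge\frac12.$$
Hence, for some $j$ and some realization of the path, $\mathcal D_j$ has conditional probability at least $\omega_{g-1}+1/(2r)$.

The two executions in this step use independent noise. Call their parameters $u$ (even) and $u'$ (odd). Lemma B.1 gives an order $\succ$ with $0$ first that is admissible for both. Since $\eta\le\log\kappa$, the matrices $E[u,\succ]$ and $E'[u',\succ]$ are $\kappa$-similar $g$-frames. Applying (4) to both executions, and using $6\beta\le1/(4r)$, yields
$$\omega_g\ge\omega_{g-1}+\frac1{2r}-6\beta\ge\omega_{g-1}+\frac1{4r}.$$
This completes the induction. At the last scale, $\omega_m\ge m/(4r)\ge2.5\rho$, which contradicts (5). Thus (1) is impossible, and Theorem 4.1 follows. ∎
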